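# A reflexive space in which every basis has Lebesgue constants of maximal order

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a real reflexive Banach space with a Schauder basis in which, for every complete bounded biorthogonal system, the Lebesgue constants of the weak thresholding greedy algorithm and of its Chebyshev version have the largest possible order $n/t$. The reason is that every normalized weakly null sequence, both in the space and in its dual, has a subsequence generating an $\ell_1$ spreading model. In contrast, every separable superreflexive space has, for each $N$, a Markushevich basis whose Lebesgue constants are $O(n^\varepsilon/t)$ for $n\le N$. This basis depends on $N$, but its bound and the implied constants do not.

**Keywords** Weak greedy algorithm · Lebesgue constant · Biorthogonal system · Spreading model · Reflexive space

**Mathematics Subject Classification** Primary 46B15; Secondary 41A65 · 46B06 · 46B10

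## 1 Introduction

In this paper we ask whether a poor rate of greedy approximation can always be improved by changing the basis. We show that it cannot, even in a reflexive space with a Schauder basis.

All spaces are real. As in the work of Dilworth, Kutzarova and Oikhberg [8], a *basis* of a separable infinite dimensional Banach space is a sequence $(e_i)$ with dense linear span, admitting biorthogonal functionals $(e_i^*)$, such that $\|e_i\|,\|e_i^*\|\le c$ for some $c$. We then say that the basis is *bounded by $c$*. It is a *Markushevich basis* if the $e_i^*$ separate points.

For finite $A\subset\mathbb N$, write $P_Ax=\sum_{i\in A}e_i^*(x)e_i$. Given $t\in(0,1]$, the set $A$ is *$t$-greedy* for $x$ if
$$\min_{i\in A}|e_i^*(x)|\ge t\sup_{i\notin A}|e_i^*(x)|.$$
Such a set of cardinality $n$ gives two approximants: $\mathbf G_n^t(x)=P_Ax$, and a best approximation $\mathbf{CG}_n^t(x)$ to $x$ from $\operatorname{span}[e_i:i\in A]$. Let $\sigma_n(x)$ be the distance from $x$ to the set of linear combinations of $n$ basis vectors. The *Lebesgue constant* and the *Chebyshevian Lebesgue constant* are
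$$\mathbf L(n,t)=\sup\frac{\|x-\mathbf G_n^t(x)\|}{\sigma_n(x)},\qquad \mathbf L_{\rm ch}(n,t)=\sup\frac{\|x-\mathbf{CG}_n^t(x)\|}{\sigma_n(x)}.$$
The suprema run over all $x$ with $\sigma_n(x)\neq0$ and all choices of $A$.

For an individual basis these constants are well understood; see [1,4,5,8,19]. Every basis satisfies $\mathbf L_{\rm ch}(n,t)\le\mathbf L(n,t)\le Cn/t$, and this order is attained [8, Corollary 3.7 and Remark 3.8]. The summing basis of $c_0$ and the difference basis of $\ell_1$ are extremal [4,5]. In these two examples the defect lies in the basis, since $c_0$ and $\ell_1$ also have greedy bases.

Less is known about obstructions that lie in the space. Dilworth, Kalton and Kutzarova [7] showed that $C[0,1]$ has no quasi-greedy basis. In a space constructed by Pisier [17], which fails the approximation property, every projection of rank $n$ has norm at least $\delta\sqrt n$. Every basis of that space therefore has $\mathbf L(n,1)\gtrsim\sqrt n$. By the Kadets–Snobar theorem, a lower bound valid for all projections cannot give more.

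Our main result, Theorem 5.1, provides a reflexive space $X$ with a Schauder basis such that **every** basis of $X$ bounded by $c$ satisfies
$$10^{-9}c^{-2}\,\frac nt\le \mathbf L_{\rm ch}(n,t)\le\mathbf L(n,t)\le 4c^2\,\frac nt .$$
For fixed $t$, a loss of order $n$ persists even if the algorithm takes any prescribed number of extra steps and makes the best choice at each step.

This rests on Theorem 3.1: all spreading models of normalized weakly null sequences in $X$, *and also in $X^*$*, are equivalent to the $\ell_1$ basis. Such behaviour is impossible for asymptotic structure, since the dual of a reflexive asymptotic-$\ell_1$ space is asymptotic-$c_0$ [13]. Argyros and Motakis [3] built a reflexive space with only $\ell_1$ spreading models and no asymptotic-$\ell_1$ subspace, but its dual has only $c_0$ spreading models. We know of no earlier reflexive space with $\ell_1$ on both sides.

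Three features of the construction have familiar sources. The norm is defined implicitly, as in Tsirelson's space [18]. New vectors are adjoined to record earlier configurations, as in the non-reflexive spaces of Bourgain and Delbaen [6]. Our thin measures are a variant of the special convex combinations of Argyros and Deliyanni [2]. The new ingredient is a way of correcting functionals, given in Sect. 4.

The paper is organized as follows. Section 2 contains a general upper bound and three combinatorial lemmas. In Sect. 3 we define $X$, and in Sect. 4 we prove the lower $\ell_1$-estimates. The Lebesgue constants are estimated in Sect. 5. In Sect. 6 we show that a separable superreflexive space has uniformly bounded bases, one for each $N$, with $\mathbf L(n,t)\le C_\varepsilon n^\varepsilon/t$ for $n\le N$. Thus the main theorem has no superreflexive analogue, even with $n^\delta$ in place of $n$, if the constant is to depend only on the space and on $c$.

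## 2 Preliminary results

We begin with a standard upper estimate; compare [8, Proposition 3.6] and [19]. Let $\Lambda(n)$ be the least constant such that $\|\sum_{i\in A}b_ie_i\|\le\Lambda(n)\|y\|$ whenever $|A|\le n$ and the decreasing rearrangement of $(|b_i|)$ is dominated by that of $(|e_i^*(y)|)$.

**Lemma 2.1** *For any basis, $\mathbf L(n,t)\le1+(2+t^{-1})\Lambda(n)$.*

*Proof* Let $A$ be $t$-greedy for $x$, let $z\in\operatorname{span}[e_i:i\in B]$ with $|A|=|B|=n$, and put $y=x-z$. Then
$$x-P_Ax=y-P_By-P_{A\setminus B}y+P_{B\setminus A}x .$$
On $B\setminus A$, the coefficients of $x$ have modulus at most $t^{-1}\min_{A\setminus B}|e_i^*(y)|$. Since $|B\setminus A|=|A\setminus B|$, the estimate follows. □

From now on, an *interval* is a finite interval of $\mathbb Z$, and $K-r$ is the left translate of $K$ by $r$. A *measure* is a finitely supported probability measure. A *chain* is a possibly empty sequence $\alpha=(J_1<\dots<J_m)$ of non-empty intervals with $m\le\min J_1$. We write $\alpha_j=(J_1,\dots,J_{j-1})$.

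A measure $\pi$ on a family of disjoint intervals is *$\varepsilon$-thin* if, for every $n\ge1$, any collection of at most $2n$ intervals meeting $[n,\infty)$ has mass at most $\varepsilon$. *Thin* means $\frac1{32}$-thin. An $\varepsilon$-thin measure has the following properties.

- **(T1)** Each interval meeting $\mathbb N$ has mass at most $\varepsilon$.
- **(T2)** For any chain, the intervals containing an endpoint of one of its members have total mass at most $\varepsilon$.
- **(T3)** Left translates of the measure are $\varepsilon$-thin.

A *gauge* is a non-negative function $\mu$ of intervals, monotone under inclusion, such that $\mu(\emptyset)=0$ and
$$\sum_J\pi(J)\mu(J\cap K)\le\tfrac12\mu(K)$$
for all intervals $K$ and all thin $\pi$. Positive multiples and convergent sums of gauges are gauges. By (T3), if $\mu$ is a gauge, so is $K\mapsto\mu(K-1)$.

**Lemma 2.2** *Let $J_1<J_2<\cdots$ be intervals in $\mathbb N$, and let $\varepsilon>0$.*

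1. *These intervals carry an $\varepsilon$-thin measure.*
2. *They carry a measure $\pi$ such that $\sum_J\pi(J)\mu(J)\le\varepsilon\mu(Z)$ for every gauge $\mu$. Here $Z$ is the hull of $\pi$, the smallest interval containing all intervals of positive mass.*

*Proof* (1) Choose successive finite groups $\mathcal B_1,\dots,\mathcal B_r$ of the intervals, with $|\mathcal B_{l+1}|\ge2\max\bigcup\mathcal B_l$. Spread mass $1/r$ evenly over each group. Given $n$, the first group meeting $[n,\infty)$ has mass $1/r$, and each later interval has mass at most $1/(2nr)$. So the measure is $2/r$-thin.

(2) For $\varepsilon=1$, take a point mass. If the claim holds for $\varepsilon$, choose such measures $\pi_1,\pi_2,\dots$ with successive hulls $Z_1<Z_2<\cdots$. Let $\pi'$ be a thin measure on these hulls. Then $\sum_l\pi'(Z_l)\pi_l$ works for $\varepsilon/2$. □

A chain $\alpha=(J_j)$ is *$\mu$-heavy* if $\sum_j\mu(J_j\cap K)>3\mu(K)$ for some interval $K$, and *$\mu$-light* otherwise. By monotonicity, only intervals $K$ inside the hull of $\alpha$ matter. Considering the largest $j$ for which $\alpha_j$ is light, we obtain, for every chain,
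$$\sum_{j:\ \alpha_j\text{ is }\mu\text{-light}}\mu(J_j\cap K)\le4\mu(K).\tag{2.1}$$

Chains $\alpha$ and $\beta$ are *linked* if there are distinct $J,J'\in\alpha$ and distinct $I,I'\in\beta$ such that $J$ meets $I$ and $J'$ meets $I'$. A measure $\nu$ on chains is *$\varepsilon$-generic* if
$$\nu\{\alpha:\alpha\text{ is }\mu\text{-heavy}\}\le\varepsilon,\qquad \nu\{\alpha:\alpha\text{ is linked to }\beta\}\le\varepsilon$$
for every gauge $\mu$ and every chain $\beta$. *Generic* means $\frac1{32}$-generic.

**Lemma 2.3** *Let $J_1<J_2<\cdots$ be intervals in $\mathbb N$, $m\ge0$ and $\varepsilon>0$. The chains of length $m$ formed from these intervals carry an $\varepsilon$-generic measure.*

*Proof* We may assume $1\le m\le\min J_1$. Apply Lemma 2.2(2) with $\varepsilon/m^2$ to get measures $\pi_1,\dots,\pi_m$ with hulls $Z_1<\dots<Z_m$. Draw $J^{(j)}$ according to $\pi_j$, independently.

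Let $\mu$ be a gauge. By Markov's inequality, with probability at least $1-\varepsilon$ we have $\mu(J^{(j)})\le\mu(Z_j)/m$ for all $j$. In that event the chain is light. Indeed, the indices with $Z_j\subset K$ contribute at most $\mu(K)$ to $\sum_j\mu(J^{(j)}\cap K)$, and at most two other hulls meet $K$.

Repeat this construction to obtain measures $\nu_1,\nu_2,\dots$ whose chains lie in successive intervals $Z'_1<Z'_2<\cdots$. Average them with respect to an $\varepsilon$-thin measure on the $Z'_l$. The bound for heavy chains is preserved. If a chain inside $Z'_l$ is linked to $\beta$, then $Z'_l$ contains an endpoint of a member of $\beta$, so (T2) gives the other bound. □

**Lemma 2.4** *Let $J_1<J_2<\cdots$ be intervals in $\mathbb N$. Let $\psi(\alpha,k)\ge0$ be defined for all chains $\alpha$ formed from $J_1,\dots,J_{k-1}$. Suppose that, for some $\varepsilon,\theta>0$, we have $\int\psi(\alpha,k)\,d\nu(\alpha)\le\theta$ for every $k$ and every $\varepsilon$-generic $\nu$ on these chains.*

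*Then for each $m$ there is an infinite set $M$ such that, for all $k_1<\dots<k_m$ in $M$, the sequence $\alpha=(J_{k_1},\dots,J_{k_m})$ is a chain and $\psi(\alpha_j,k_j)\le\theta$ for all $j$.*

*Proof* Discard the intervals with $\min J_k<m$. For each $j\le m$, colour the $j$-tuples according to whether the inequality holds. Ramsey's theorem gives an infinite set $M$ that is homogeneous for all these colourings.

Suppose the inequality fails for all $j$-tuples from $M$. Take an $\varepsilon$-generic measure on chains of length $j-1$ indexed by $M$, and take $k\in M$ beyond them. The integral then exceeds $\theta$, a contradiction. □

## 3 The space $X$

**Theorem 3.1** *There is a reflexive Banach space $X$ with a Schauder basis such that every normalized weakly null sequence in $X$, or in $X^*$, has a subsequence $(x_k)$ satisfying*
$$\Big\|\sum_{k\in A}a_kx_k\Big\|\ge10^{-3}\sum_{k\in A}|a_k|\qquad\text{for all scalars $a_k$, whenever }|A|\le\min A .$$

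In this section we construct $X$ and show that it is reflexive and has a Schauder basis.

Let $\Omega$ be the set of real functions $\omega$ on chains such that either $|\omega|\le\frac14\mathbf 1_{\{\alpha\}}$ for a single chain $\alpha$, or $|\omega|\le4\nu$ for a generic measure $\nu$.

We define finite dimensional normed spaces $F_n=G_n\oplus_1H_n$, with norm $|\cdot|$, by induction. Once $F_n$ is defined, we fix a finite $2^{-n-3}$-net $D_n$ of its unit ball, with $0\in D_n$.

Let $\mathcal X$ be the algebraic direct sum of the $F_n$. The *levels* of $x=(x_n)\in\mathcal X$ are the $n$ with $x_n\ne0$, and $x$ *lives on* $K$ if its levels lie in $K$. We write $Kx$ for the restriction of $x$ to the levels in $K$. For a functional $f$ we put $(Kf)(x)=f(Kx)$.

A *path* is a vector $v\in\mathcal X$ with $v_n\in D_n$ for all $n$. We write $\alpha<v$ if the chain $\alpha$ lies to the left of all levels of $v$, and $\omega<v$ if this holds for every chain in the support of $\omega$.

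Start with $G_1=\mathbb R$ and $H_1=\{0\}$. Given $F_1,\dots,F_n$, let $H_{n+1}$ have a linear basis $(d_{\alpha,u})$, where $u$ runs over the paths with last level $n$, and $\alpha<u$. Its unit ball is the closed absolutely convex hull of the vectors
$$|u_n|^{-1}\sum_\alpha\omega(\alpha)d_{\alpha,u}\qquad(\omega\in\Omega,\ \omega<u).\tag{3.1}$$
Choose $G_{n+1}$ so that $H_n\oplus_1G_{n+1}$ has a Schauder basis with constant at most $C_0$. There is an absolute constant $C_0$ for which every finite dimensional space has such a finite dimensional complement [12,15].

For a path $v$ and $\alpha,\omega<v$, put
$$\eta(\alpha,v)=\sum_{n:\,v_n\ne0}d_{\alpha,[1,n]v},\qquad \eta(\omega,v)=\sum_\alpha\omega(\alpha)\eta(\alpha,v).$$
A *thread* consists of a chain $\alpha=(J_1,\dots,J_m)$ and paths $v_j$ living on $J_j\cap(J_j-1)$. Its *terms* are the vectors
$$y_j=v_j+\eta(\alpha_j,v_j),$$
and $y_j$ lives on $J_j$. The norm will make the terms of a thread behave like the $c_0$ basis, while $\eta(\alpha,v)$ is small on average over $\alpha$.

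Consider the following conditions on seminorms $q,p$ on $\mathcal X$, where $K$ is an arbitrary interval.

- **(N0)** $q(x)\le|x|$ for $x\in G_n$ and all $n$.
- **(N1)** $q(Kx)\le p(x)$.
- **(N2)** $q(K\eta(\omega,v))\le p((K-1)v)$ for every path $v$ and every $\omega\in\Omega$ with $\omega<v$.
- **(N3)** $q(\sum_j\pm y_j)\le32\max_jp(v_j)$ for every thread and all signs.
- **(N4)** $q(\sum_J\pi(J)x_J)\le\frac12\max_Jp(x_J)$ whenever $\pi$ is thin and each $x_J$ lives on $J$.

Call $p$ *good* if these conditions hold with $q=p$. By (3.1) and (T1), the norm $\max_n|x_n|$ is good. Conversely, (N0), (N2) and induction on $n$ show that every good seminorm is at most $|\cdot|$ on $F_n$. Hence the supremum $\|\cdot\|$ of all good seminorms is itself good, and
$$\max_n|x_n|\le\|x\|\le\sum_n|x_n| .$$
Let $X$ be the completion of $(\mathcal X,\|\cdot\|)$. By (N1), $(F_n)$ is a bimonotone decomposition of $X$.

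All lower estimates in $X$ come from the next observation.

**Lemma 3.2** *Let $q$ be a seminorm on $\mathcal X$, and put $p=\max\{\|\cdot\|,q\}$. If (N0)–(N4) hold for $q$ and $p$, then $q\le\|\cdot\|$.*

*Proof* The seminorm $p$ is good. □

When applying Lemma 3.2, we verify the conditions in order. Once (N2) is known, the terms of a thread satisfy $p(y_j)\le5p(v_j)$. To shorten formulas, we suppress the common factor $p((K-1)v)$, $\max_jp(v_j)$ or $\max_Jp(x_J)$, writing the estimates as if it were $1$.

**Lemma 3.3** *For $f\in X^*$ and $x\in\mathcal X$, the functions $K\mapsto\|Kf\|$ and $K\mapsto\|Kx\|$ are gauges.*

*Proof* The first assertion is the dual form of (N4). For the second, it suffices to apply Lemma 3.2 to
$$q(x)=2\sup_{\pi\text{ thin}}\sum_I\pi(I)\|Ix\| .$$
Condition (N0) follows from (T1), and (N1) is clear. Since $\|IK\eta(\omega,v)\|\le\|(I-1)(K-1)v\|$, condition (N2) follows from (T3).

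For (N3), let $x=\sum\pm y_j$, so that $\|x\|\le32$. By (T2), the intervals $I$ meeting two of the $J_j$ have total mass at most $1/32$. For all other $I$ we have $\|Ix\|\le5$. Thus $q(x)\le12$.

For (N4), let $x=\sum_J\pi'(J)x_J$. Then $\sum_I\pi(I)\|Ix\|$ is at most the sum of $\pi(I)\pi'(J)$ over the pairs with $I\cap J\cap\mathbb N\neq\emptyset$. In each such pair, $\max I\in J$ or $\max J\in I$. By (T1), each alternative contributes at most $1/32$. Thus $q(x)\le1/8$. □

**Proposition 3.4** *The space $X$ is reflexive and has a Schauder basis.*

*Proof* By Lemma 2.2(2), a bounded gauge tends to zero along every sequence of successive intervals. Applied to $K\mapsto\|Kf\|$, this shows that $(F_n)$ is shrinking. Applied to $K\mapsto\|Kx\|$, where $x$ is a formal series with bounded partial sums, it shows that $(F_n)$ is boundedly complete. Hence $X$ is reflexive.

The spaces $G_1,\ H_1\oplus G_2,\ H_2\oplus G_3,\dots$ also form a Schauder decomposition of $X$. They have bases with constants at most $2C_0$, and the concatenation of these is a Schauder basis of $X$. □

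## 4 The lower $\ell_1$-estimates

**Proposition 4.1** *Let $m\in\mathbb N$. Every normalized block sequence of $(F_n)$ in $X$, or of $(F_n^*)$ in $X^*$, has a subsequence in which any $m$ distinct terms $z_1,\dots,z_m$ satisfy $\|\sum a_jz_j\|\ge\frac1{600}\sum|a_j|$ for all scalars $a_j$.*

Theorem 3.1 follows from Propositions 3.4 and 4.1, by approximating a subsequence of a weakly null sequence with blocks and then diagonalizing.

*Proof (The estimate in $X^*$)* Let $(f_k)$ be the block sequence. After passing to a subsequence, there are intervals $J_1<J_2<\cdots$ in $\mathbb N$ such that $f_k$ lives on $J_k\cap(J_k-1)$. Approximating a norming vector level by level, we find a path $v_k$ living on the same interval, with $\|v_k\|\le9/8$ and $f_k(v_k)\ge7/8$.

By (N2), for every generic measure $\nu$ on chains preceding $J_k$,
$$\int|f_k(\eta(\alpha,v_k))|\,d\nu(\alpha)\le\frac9{32}.$$
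Apply Lemma 2.4. For $k_1<\dots<k_m$ in the resulting set, the thread formed by $(J_{k_j})$ and $(v_{k_j})$ satisfies $f_{k_j}(y_j)\ge1/2$. Moreover, $f_{k_i}(y_j)=0$ for $i\neq j$, and $\|\sum\pm y_j\|\le36$ by (N3). Hence $\|\sum a_jf_{k_j}\|\ge\frac1{72}\sum|a_j|$. □

For the estimate in $X$ we would like to add up norming functionals, but such a sum can be large on a thread. We therefore correct each functional so that it vanishes on the terms of any thread that has already met the earlier functionals twice.

Let $f$ be a norm one functional living on an interval contained in $[N,\infty)$, and let $\beta$ be a chain contained in $[1,N-1]$. Define
$$\mu(K)=\sum_{r\ge0}2^{-r}\|(K-r)f\|,\qquad \mu_v(K)=\|(K-1)v\|\quad(v\text{ a path}).$$
These are gauges by Lemma 3.3, and
$$\|Kf\|\le\mu(K)\le2,\qquad\mu(K-1)\le2\mu(K).\tag{4.1}$$

We divide the pairs $(\alpha,v)$ with $\alpha<v$ into four types:

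1. $\alpha$ is linked to $\beta$;
2. the pair is not of type 1, and $\beta$ is $\mu_v$-heavy;
3. the pair is not of type 1 or 2, and $\alpha$ is $\mu$-heavy;
4. all remaining pairs.

In type 2, the path $v$ has a level below $N$, so $\alpha$ lies where $\mu$ vanishes. Consequently, *if $\alpha$ is $\mu$-heavy, the type is 1 or 3*.

The *correction of $f$ by $\beta$* is the linear functional $h=f+g$ on $\mathcal X$ defined by induction on the level, as follows. Put $g=0$ on each $G_n$. If $u$ has last level $n$, then according as $(\alpha,u)$ has type 1, 2, 3 or 4, put
$$h(d_{\alpha,u})=-h(u_n),\qquad h(d_{\alpha,u})=0,\qquad g(d_{\alpha,u})=-g(u_n),\qquad g(d_{\alpha,u})=0 .$$

If $f$ vanishes on an initial segment of levels, so do $g$ and $h$. In particular, all four formulas hold when $n+1<N$. When $n+1\ge N$, the pairs $(\alpha,v)$ and $(\alpha,[1,n]v)$ have the same type. Writing $\eta=\eta(\alpha,v)$ and summing over levels, we obtain, for every interval $K$,
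$$\begin{aligned}
&\text{type 1: } h(K\eta)=-h((K-1)v), &\qquad&\text{type 2: } h(K\eta)=0,\\
&\text{type 3: } g(K\eta)=-g((K-1)v), &&\text{type 4: } g(K\eta)=0 .
\end{aligned}\tag{4.2}$$

The first lemma says that the correction is bounded, and that it is small on average over $\beta$. We write $g_\beta$ for $g$.

**Lemma 4.2** *Let $\nu$ be an $\varepsilon$-generic measure on the chains contained in $[1,N-1]$. Then*
$$\int|g_\beta(Kx)|\,d\nu(\beta)\le20\,\varepsilon\,\mu(K)\|x\|$$
*for all $x\in\mathcal X$ and all intervals $K$.*

*Proof* Put $\Delta(x)=\int|g_\beta(x)|\,d\nu(\beta)$. If $K\neq\emptyset$ and $\mu(K)=0$, then $f$ vanishes on all levels up to $\max K$, so $\Delta(Kx)=0$. We apply Lemma 3.2 to
$$q(x)=\sup_{\mu(K)>0}\frac{\Delta(Kx)}{20\,\varepsilon\,\mu(K)} .$$
By monotonicity of $\mu$, only subintervals of an interval on which $x$ lives matter. Hence $q$ is finite and satisfies (N1). Condition (N0) is trivial. By definition,
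$$\Delta(Kx)\le20\,\varepsilon\,\mu(K)\,p(Kx).\tag{4.3}$$

*Condition (N2).* Let $w=(K-1)v$ and $\eta=\eta(\alpha,v)$. By (4.2),
$$|g_\beta(K\eta)|\le\mathbf 1_{\text{type 1 or 3}}\,|g_\beta(w)|+\mathbf 1_{\text{type 1}}\,|f(w)|+\mathbf 1_{\text{type 1 or 2}}\,|f(K\eta)| .\tag{4.4}$$
By (4.1), (4.3) and (N2) for the norm,
$$\Delta(w)\le40\,\varepsilon\mu(K),\qquad|f(w)|\le2\mu(K),\qquad|f(K\eta)|\le4\mu(K).$$
For fixed $\alpha$, each of the types 1 and 2 has $\nu$-probability at most $\varepsilon$. Hence $\Delta(K\eta)\le(40+2+8)\,\varepsilon\mu(K)$.

Next, integrate (4.4) also in $\alpha$, against a generic measure $\nu'$. For fixed $\beta$, the types 1 and 3 together have $\nu'$-probability at most $1/16$. Also, $\int|f(K\eta)|\,d\nu'\le\mu(K)/4$. Thus
$$\int\Delta(K\eta)\,d\nu'(\alpha)\le\Big(\frac{40}{16}+2+\frac24\Big)\varepsilon\mu(K)=5\,\varepsilon\mu(K).$$
For both kinds of $\omega\in\Omega$ we conclude that $\Delta(K\eta(\omega,v))\le20\,\varepsilon\mu(K)$. The same estimate holds for all subintervals of $K$, which gives (N2).

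*Condition (N3).* We estimate $\sum_j\Delta(Ky_j)$, using $\Delta(Ky_j)\le100\,\varepsilon\mu(J_j\cap K)$.

At most two of the $J_j$ meet $K$ without being contained in it. They contribute at most $200\,\varepsilon\mu(K)$. By (2.1), the indices for which $\alpha_j$ is $\mu$-light contribute at most $400\,\varepsilon\mu(K)$.

If $J_j\subset K$ and $\alpha_j$ is $\mu$-heavy, then $(\alpha_j,v_j)$ has type 1 or 3. By (4.2), $g_\beta(y_j)$ equals $-f(y_j)$ in type 1, and $0$ in type 3. So $\Delta(y_j)\le\varepsilon|f(Ky_j)|$. By (N3) for the norm, these indices contribute at most $32\,\varepsilon\mu(K)$. Since $632\le32\cdot20$, condition (N3) holds.

*Condition (N4).* This follows from (4.3), because $\mu$ is a gauge. □

A point mass is $1$-generic. Hence every correction satisfies
$$\|Kh\|\le21\mu(K)\le42 .\tag{4.5}$$
The second lemma says that successive corrections can be added at a bounded cost.

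**Lemma 4.3** *Let $\beta=(I_1,\dots,I_m)$ be a chain. For each $i$, let $f_i$ be a norm one functional living on $I_i$, let $\mu_i$ be the gauge associated with it above, and let $h_i$ be its correction by $\beta_i$. If $\sum_i\mu_i(\{\max I_i\})\le1$, then*
$$Q(x):=\sum_i|h_i(I_ix)|\le300\|x\|\qquad(x\in\mathcal X).$$

*Proof* We apply Lemma 3.2 to $q(x)=\sup_KQ(Kx)/300$. Condition (N0) follows from (4.5), and (N1) is clear. Write $K_i=K\cap I_i$, and let $\tau_i$ be the norm of $h_i$ on the level $\max I_i$. By (4.5), $\sum\tau_i\le21$. Recall that $h_i$ vanishes on the levels below $I_i$.

*Condition (N2).* Let $w=(K-1)v$ and $\eta=\eta(\alpha,v)$. We split the sum $Q(K\eta)=\sum_i|h_i(K_i\eta)|$ according to the type of $(\alpha,v)$ relative to $f_i$ and $\beta_i$.

In type 1, by (4.2),
$$|h_i(K_i\eta)|=|h_i((I_i-1)w)|\le|h_i(I_iw)|+\tau_i .$$
These indices contribute at most $Q(w)+21\le321$, and they occur only if $\alpha$ is linked to $\beta$. Indices of type 2 contribute nothing.

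In types 3 and 4, the chain $\beta_i$ is $\mu_v$-light. This condition does not involve $\alpha$. By (2.1), the sum of $\mu_v(K_i)$ over all indices satisfying it is at most $4\mu_v(K)\le4$. Furthermore, (4.5) and (N2) for the norm give
$$|h_i(K_i\eta)|\le168\,\mu_v(K_i),\qquad\int|h_i(K_i\eta)|\,d\nu'(\alpha)\le\tfrac{42}4\,\mu_v(K_i)$$
for generic $\nu'$. Altogether,
$$Q(K\eta)\le321+672\le4\cdot300,\qquad\int Q(K\eta)\,d\nu'(\alpha)\le\frac{321}{32}+42\le\frac{300}4 .$$
These bounds also hold for subintervals of $K$, which gives (N2).

*Condition (N3).* We must bound $\sum|h_i(K_iy_j)|$, taken over the pairs $(i,j)$ with $I_i\cap J_j\neq\emptyset$. Call such a pair *late* if $\alpha_j$ is linked to $\beta_i$, and *early* otherwise.

Three such pairs with distinct first coordinates and distinct second coordinates can be ordered so that both coordinates increase. The last of them is then late. Consequently, there are two values of $i$ and two values of $j$ such that every early pair uses one of these four values.

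A fixed $j$ contributes at most $Q(Ky_j)\le5\cdot300$. A fixed $i$ contributes at most $42\cdot32$, by (4.5) and (N3) for the norm. So the early pairs contribute at most $5688$.

For a late pair, (4.2) gives
$$h_i(K_iy_j)=h_i(K_iv_j)-h_i((K_i-1)v_j).$$
If $K_i\ne\emptyset$, only the levels $\max K_i$ and $\min K_i-1$ survive in this difference. The $v_j$ have disjoint sets of levels. Hence, for fixed $i$, the late pairs contribute at most $\tau_i$ if $I_i\subset K$, and at most $84$ otherwise. At most two of the $I_i$ meet $K$ without being contained in it, so the late pairs contribute at most $21+168$. The total is less than $32\cdot300$.

*Condition (N4).* By (T2), the intervals $J$ meeting two of the $I_i$ have total mass at most $1/32$, and for them $Q(Kx_J)\le300$. For all other $J$ we have $Q(Kx_J)\le42$. It remains to note that $300/32+42\le150$. □

*Proof (The estimate in $X$)* Let $(x_k)$ be a normalized block sequence, and let $[r_k,s_k]$ be the smallest interval on which $x_k$ lives. Choose norm one functionals $f_k$ living on $[r_k,s_k]$, with $f_k(x_k)=1$. After passing to a subsequence, the intervals $I_k=[r_k,s_k+k+1]$ are successive. The gauge of $f_k$ satisfies $\mu_k(\{\max I_k\})\le2^{-k}$.

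Let $f_k+g_{k,\beta}$ be the correction of $f_k$ by a chain $\beta$ preceding $I_k$. By Lemma 4.2,
$$\int|g_{k,\beta}(x_k)|\,d\nu(\beta)\le\frac12$$
whenever $\nu$ is $\frac1{80}$-generic. Apply Lemma 2.4, take $k_1<\dots<k_m$ in the resulting set, and put $\beta=(I_{k_1},\dots,I_{k_m})$. The correction $h_i$ of $f_{k_i}$ by $\beta_i$ satisfies $h_i(x_{k_i})\ge1/2$. By Lemma 4.3,
$$\frac12\sum_i|a_i|\le Q\Big(\sum_ia_ix_{k_i}\Big)\le300\Big\|\sum_ia_ix_{k_i}\Big\| .$$
This completes the proofs of Proposition 4.1 and Theorem 3.1. □

*Remark 4.4* Since $600\sqrt2<1000$, the space $X\oplus_2X^*$ also satisfies Theorem 3.1. The next section uses only that theorem, so the example may be taken isometric to its dual.

## 5 The Lebesgue constants in $X$

**Theorem 5.1** *Let $X$ be as in Theorem 3.1, and let $(e_i)$ be any basis of $X$ bounded by $c$. Let $n\in\mathbb N$ and $t\in(0,1]$.*

1. *We have*
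$$10^{-9}c^{-2}\,\frac nt\le\mathbf L_{\rm ch}(n,t)\le\mathbf L(n,t)\le4c^2\,\frac nt .$$
2. *For every $N\ge n$ there is $x\in X$ with $\sigma_n(x)>0$ such that*
$$\|x-\mathbf{CG}_m^t(x)\|\ge10^{-9}c^{-2}\,t\,n\,\sigma_n(x)$$
*for all $m\le N$ and all choices of the $t$-greedy set.*

The proof needs one lemma. Put $\kappa=10^{-4}$.

**Lemma 5.2** *Let $Y$ be $X$ or $X^*$, let $E\subset Y$ be a finite dimensional subspace, and let $m\in\mathbb N$. Suppose $(y_i)\subset Y$ is bounded and $\|y_i-y_j\|\ge\delta>0$ for $i\ne j$. Then there is an infinite set $M$ such that*
$$\operatorname{dist}\Big(\sum_{i\in B}a_iy_i,\,E\Big)\ge\kappa\delta\sum_{i\in B}|a_i|$$
*for all $B\subset M$ with $|B|\le m$ and all scalars $a_i$.*

*Proof* Passing to a subsequence, assume that $y_i\to y$ weakly and $\|y_i-y\|\ge\delta/2$. Enlarge $E$ to contain $y$. By Theorem 3.1, we may assume that every $w=\sum_Ba_i(y_i-y)$ with $|B|\le m$ satisfies $\|w\|\ge5\kappa\delta\sum|a_i|$.

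Choose finitely many norm one functionals that are $\frac12$-norming for $E$. After discarding finitely many indices, each of them has modulus at most $\|w\|/10$ on every such $w$. For $e\in E$ we then have
$$\|w-e\|\ge\max\Big\{\|w\|-\|e\|,\ \frac{\|e\|}2-\frac{\|w\|}{10}\Big\}\ge\frac{\|w\|}4 .\qquad\square$$

*Proof of Theorem 5.1* The upper estimate follows from Lemma 2.1, since $\Lambda(n)\le c^2n$ and $c\geq1$.

Both $(e_i)$ and $(e_i^*)$ are $1/c$-separated. Fix $N\ge n$. Lemma 5.2 applied to $(e_i^*)$, together with the Hahn–Banach theorem and reflexivity, gives a set $A_0$ of cardinality $N$ and a vector $y\in X$ such that
$$\|y\|\le c/\kappa,\qquad e_i^*(y)=1\quad(i\in A_0).$$
The set $S=\{i:|e_i^*(y)|\ge t/4\}$ is finite. Let $E$ be the span of $y$ and the $e_i$ with $i\in S$. Apply Lemma 5.2 to $(e_i)$ and $E$, and take a set $B$ of cardinality $n$ as in that lemma, disjoint from $S$. For $b\ge t/2$, put
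$$x_b=y+\sum_{i\in B}\big(b-e_i^*(y)\big)e_i .$$
This vector has more than $n$ non-zero coefficients, so $0<\sigma_n(x_b)\le c/\kappa$. Since $b-e_i^*(y)\ge b/2$ on $B$,
$$\operatorname{dist}(x_b,E)\ge\frac{\kappa nb}{2c}\ge\frac{\kappa^2}{2c^2}\,nb\,\sigma_n(x_b).\tag{5.1}$$

For (1), take $b=1/t$. The indices of the $n$ largest coefficients of $y$ form a $t$-greedy set for $x_b$, and this set lies in $S$. The corresponding Chebyshev approximant belongs to $E$, so (5.1) applies.

For (2), take $b=t/2$. A $t$-greedy set for $x_b$ of cardinality at most $N$ either equals $A_0$ or misses a point of $A_0$. In both cases, all the coefficients it selects have modulus at least $t$. It is therefore contained in $S$, and (5.1) applies again. □

*Remark 5.3* The other parameters studied in [8] also grow linearly. Apply Lemma 5.2 first to $(e_i)$, and then to the corresponding subsequence of $(e_i^*)$ with $E=\operatorname{span}[e_1^*,\dots,e_n^*]$. This gives a set $B$ of cardinality $n$ and a vector $y$ with
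$$\|y\|\le c/\kappa,\qquad P_{[1,n]}y=0,\qquad P_By=\sum_{i\in B}e_i,\qquad\|P_By\|\ge\kappa n/c .$$
Hence $\sup_{|A|\le n}\|P_A\|\ge\kappa^2n/c^2$. If $t\le\kappa/c^2$, then $B$ is $t$-greedy for $y$. For these $t$, the residual Lebesgue constant $\sup\|x-\mathbf G_n^t(x)\|/\|x-P_{[1,n]}x\|$ is at least $\kappa^2n/c^2-1$.

**Corollary 5.4** *If $Y$ has non-trivial type, then all bounded operators from $Y$ to $X$, and from $X$ to $Y$, are compact.*

*Proof* A non-compact operator from $Y$ to $X$ maps some bounded sequence to a separated one. By Lemma 5.2, $Y$ would then contain the spaces $\ell_1^m$ uniformly. For operators from $X$ to $Y$, apply the same argument to the adjoint, since $Y^*$ also has non-trivial type. □

## 6 The superreflexive case

**Theorem 6.1** *Let $Y$ be a separable infinite dimensional superreflexive space. There are constants $c$ and $C_\varepsilon$ $(\varepsilon>0)$ with the following property. For every $N$, the space $Y$ has a Markushevich basis bounded by $c$ such that*
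$$\mathbf L(n,t)\le C_\varepsilon\,n^\varepsilon/t\qquad(n\le N,\ 0<t\le1,\ \varepsilon>0).$$

The main point is that spreading models do dualize in this setting. By Enflo's theorem [10], we may assume that $Y$ is uniformly convex. Below, $C_\varepsilon$ depends only on $Y$ and $\varepsilon$, and may change from line to line.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a finite set $S\subset\mathbb N$, let $Y_S$ be the iterated ultrapower of $Y$. Its elements are bounded families indexed by $(i_k)_{k\in S}$, and its norm is the iterated limit along $\mathcal U$, with the last variable tending to infinity first. These spaces are uniformly convex with a common modulus, and $(Y_S)^*=(Y^*)_S$; see [11].

Let $W$ and $W'$ consist of the elements with weak limit zero in the ultrapowers of $Y$ and $Y^*$, respectively. For $z^1,\dots,z^m\in W$, let $[z^1,\dots,z^m]\in Y_{[1,m]}$ be the family $z^1_{i_1}+\dots+z^m_{i_m}$. Put $\|z\|_m=\|[z,\dots,z]\|$, with $m$ entries. We use the same notation in $W'$.

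Given $z\in W$ and $f\in W'$, the usual diagonal selection gives a common subsequence along which both are weakly null and $f_i(z_i)\to f(z)$. It can be chosen so that, for every $m$,
$$\|z_{i_1}+\dots+z_{i_m}\|\to\|z\|_m,\qquad\|f_{i_1}+\dots+f_{i_m}\|\to\|f\|_m\tag{6.1}$$
as $i_1\to\infty$ with $i_1<\dots<i_m$.

**Lemma 6.2** *There is $C=C(Y)$ such that, for all $m$ and all $f\in W'$,*
$$\|f\|_m\le Cm\sup\{f(z):z\in W,\ \|z\|_m\le1\}.$$

*Proof* Define $E_k$ on $Y_{[1,m]}$ as follows. For fixed $i_1,\dots,i_k$, regard a family as an element of $Y_{[k+1,m]}$, and take its weak limit in $i_k$ along $\mathcal U$. This is a contractive projection onto $Y_{[1,m]\setminus\{k\}}$, and its adjoint is the corresponding operator for $Y^*$.

Closed subspaces are weakly closed, so $E_kY_S\subset Y_{S\setminus\{k\}}$. Hence $E_jE_kE_j=E_kE_j$. The same identity for the adjoints gives $E_jE_kE_j=E_jE_k$, so the projections commute. By Pisier's lemma (see the Appendix), the operator
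$$R=\sum_k(I-E_k)\prod_{j\ne k}E_j$$
has norm at most a constant $C_1=C_1(Y)$.

Choose a unit vector $x$ norming $[f,\dots,f]$. Then $Rx=[z^1,\dots,z^m]$ for some $z^k\in W$. Since $R^*$ fixes $[f,\dots,f]$, we get $\|f\|_m=mf(z)$, where $z=m^{-1}\sum z^k$.

The operator $E_k$ deletes the $k$-th entry, so deleting entries does not increase the norm. A cyclic permutation of $[z^1,\dots,z^m]$ is a sum of two pieces, each in the original order, and therefore has norm at most $2C_1$. Averaging over the cyclic permutations gives $\|z\|_m\le2C_1$. □

**Lemma 6.3** *There is $p\in(1,\infty)$, with conjugate exponent $p'$, such that the following holds. For every $N$ there are weakly null sequences $(z_i)\subset Y$ and $(f_i)\subset Y^*$ with $f_i(z_i)\to1$ and*
$$\Big\|\sum_{i\in A}a_iz_i\Big\|\le C_\varepsilon|A|^{1/p+\varepsilon},\qquad\Big\|\sum_{i\in A}a_if_i\Big\|\le C_\varepsilon|A|^{1/p'+\varepsilon}\tag{6.2}$$
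*whenever $|A|\le N$, $|a_i|\le1$ and $\varepsilon>0$.*

*Proof* Let $\Phi_j=\sup\{\|z\|_{2^j}:z\in W,\ \|z\|\le1\}$. Forming consecutive blocks of length $2^j$ in (6.1), we see that
$$\|z\|_{2^{j+l}}\le\Phi_l\|z\|_{2^j}.\tag{6.3}$$
So $(\Phi_j)$ is submultiplicative, and $\rho=\lim\Phi_j^{1/j}$ satisfies $\Psi_j:=\rho^{-j}\Phi_j\ge1$. Changing signs alters the norm of $[z,\dots,z]$ by a factor of at most $2$. Since $Y$ has non-trivial type and finite cotype, it follows that $1<\rho<2$. Write $\rho=2^{1/p}$.

Fix $r\geq1$ with $2^r\ge N$, and define on $W$
$$\gamma(z)=\inf\Big\{\sum_{j=0}^r\rho^{-j}\|z^j\|_{2^j}:\ z=\sum_{j=0}^rz^j\Big\}.$$
Suppose that $\gamma\le\frac12\|\cdot\|$. Then (6.3) gives $\Psi_l\le\frac12\max_{0\le j\le r}\Psi_{l-j}$ for all $l\ge r$. This forces $\Psi_l\to0$, a contradiction. So some $z\in W$ has $\gamma(z)=1$ and $\|z\|\le2$.

By the Hahn–Banach theorem, there is a functional $f$ on $W$ with $f(z)=1$ and $|f|\le\gamma$. Extend it to the ultrapower and subtract its weak limit, so that $f\in W'$. Lemma 6.2 gives $\|f\|_{2^j}\le C2^{j/p'}$ for $j\le r$. Also, $\|z\|_{2^j}\le2\Phi_j\le C_\varepsilon2^{j(1/p+\varepsilon)}$. Now (6.2) follows from (6.1), the monotonicity of $\|\cdot\|_m$ in $m$, and convexity. □

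It remains to build a basis from these sequences. We use the Haar matrix device of Olevskii, as employed by Ovsepian and Pełczyński [14] and by Wojtaszczyk [19], here with the $L_p$ normalization.

*Proof of Theorem 6.1* Take $(z_i)$ and $(f_i)$ from Lemma 6.3. We construct a biorthogonal system in successive finite groups.

Each group begins with one pair $(u_0,u_0^*)$ chosen by Markushevich's procedure. That is, we alternately bring the next term of a dense sequence in $Y$ into the span of the vectors, and the next term of a dense sequence in $Y^*$ into the span of the functionals. We then choose $d$ so large that
$$2^{-d/p'}\|u_0\|\le1/N,\qquad2^{-d/p}\|u_0^*\|\le1/N .$$

Next we add pairs $(u_D,u_D^*)$, one for each dyadic interval $D\subset[1,2^d]$ with $|D|\ge2$. If $P$ is the finite rank projection given by the pairs already chosen, the new pair is
$$u_D=z_i-Pz_i,\qquad u_D^*=\frac{f_i-P^*f_i}{f_i(z_i-Pz_i)}$$
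for a new index $i$. We have $\|u_D-z_i\|+\|u_D^*-f_i\|\to0$ as $i\to\infty$. So we can make the sum of these errors, over all groups, at most $1$. Then (6.2) also holds for the family of all pairs $(u_D,u_D^*)$.

Let $\chi_D$ be the Haar function on $D$, with values $\pm1$. Replace each group by the pairs
$$e_k=2^{-d/p'}u_0+\sum_D|D|^{-1/p'}\chi_D(k)\,u_D,\qquad e_k^*=2^{-d/p}u_0^*+\sum_D|D|^{-1/p}\chi_D(k)\,u_D^*,$$
where $1\le k\le2^d$. Since $2^{-d}+\sum_D|D|^{-1}\chi_D(k)\chi_D(l)=\delta_{kl}$, the new pairs are biorthogonal and have the same spans as the old ones. The resulting system is complete and total.

Consider $\sum_{k\in A}a_ke_k$ with $|A|=n\le N$ and $|a_k|\le1$, where $A$ may meet several groups. The vectors $u_0$ contribute at most $1$ to its norm. The intervals with $|D|=2^l$ contribute a vector $2^{-l/p'}\sum_Dc_Du_D$, where
$$|c_D|\le b:=\min\{2^l,n\},\qquad\sum_D|c_D|\le n .$$
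The vector $(c_D/b)$ is a convex combination of vectors with at most $\lceil n/b\rceil$ non-zero entries, each of modulus at most $1$. By (6.2),
$$\Big\|\sum_{k\in A}a_ke_k\Big\|\le1+C_\varepsilon\sum_{2^l\le n}2^{-l\varepsilon}n^{1/p+\varepsilon}+C_\varepsilon\sum_{2^l>n}2^{-l/p'}n\le C_\varepsilon n^{1/p+\varepsilon}.$$
In the same way, $\|\sum_{k\in A}a_ke_k^*\|\le C_\varepsilon n^{1/p'+\varepsilon}$. Taking $n=1$ shows that the basis is bounded by a constant independent of $N$.

By the second estimate, for $k\le N$ the $k$-th largest coefficient of any $y\in Y$ has modulus at most $C_\varepsilon k^{-1/p+\varepsilon}\|y\|$. Splitting the decreasing rearrangement into dyadic blocks and using the first estimate, we obtain $\Lambda(n)\le C_\varepsilon n^{2\varepsilon}$ for $n\le N$. Lemma 2.1 completes the proof. □

*Remark 6.4* The basis in Theorem 6.1 depends on $N$. We do not know whether every separable superreflexive space has a single basis with $\mathbf L(n,1)=O(n^\varepsilon)$ for every $\varepsilon>0$.

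## Appendix: Commuting projections

The following lemma and its proof come from Pisier's work on $K$-convexity [16]. We include the short argument for the uniformly convex case.

**Lemma A.1** *Let $E_1,\dots,E_m$ be commuting contractive projections on a uniformly convex space. The norm of $R=\sum_k(I-E_k)\prod_{j\ne k}E_j$ is bounded by a constant depending only on the modulus of convexity $\delta(\cdot)$.*

*Proof* If $\Pi$ is a contractive projection, then $\|\Pi x\|\le\|(x+\Pi x)/2\|$. Hence $\|I-\Pi\|\le2-\delta(1)$.

Put $A=\sum_k(I-E_k)$ and $T_s=e^{-sA}$. For $s\ge0$, the operator $T_s=\prod_k(e^{-s}I+(1-e^{-s})E_k)$ is a convex combination of contractive projections. Thus $\|T_s\|\le1$ and $\|I-T_s\|\le2-\delta(1)$, which gives $\|(I+T_s)^{-1}\|\le1/\delta(1)$.

Pass to a complexification that preserves operator norms. For real $\xi\ne0$ and $s=\pi/|\xi|$,
$$(A-i\xi)\int_0^se^{i\xi r}T_r\,dr=I+T_s,\qquad\text{so}\qquad\|(A-i\xi)^{-1}\|\le\frac\pi{\delta(1)|\xi|}.$$
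A contraction semigroup with such a resolvent estimate is bounded on a sector $|\arg z|\le\phi$, where the bound and $\phi\in(0,\pi/2)$ depend only on the constant in the estimate [9, Theorem II.4.6]. Finally, $T_z$ is a polynomial in $e^{-z}$ whose linear coefficient is $R$. With $a=\pi\cot\phi$,
$$R=\frac{e^a}{2\pi}\int_{-\pi}^\pi e^{i\theta}\,T_{a+i\theta}\,d\theta ,$$
and the bound follows. □
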